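\documentclass[journal,12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\st}{\mathrm{st}}
\newcommand{\ch}{\mathrm{ch}}
\newcommand{\ML}{\mathrm{ML}}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\Bin}{\mathrm{Bin}}
\allowdisplaybreaks

\begin{document}

\title{Exact Asymptotics and Minimax Sample Complexity for Learning Homogeneous Ising Trees in High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a fixed number of nodes $p$, Tandon, Tan, and Zhu found the exact asymptotics of the probability that maximum likelihood (ML) fails to recover a homogeneous Ising tree from $n$ samples. We prove that their formula holds uniformly over all trees with $p\le e^{nR}$ when $R$ is below an explicit critical rate, and that it fails above that rate. We determine the worst-case error exponent of ML at every rate. We then show that ML is not minimax optimal. For edge crossover probability at most $0.24$, a polynomial-time rule attains the minimax error probability up to a universal factor for large $n$, and we determine the minimax sample complexity up to an additive constant. Its leading coefficient is strictly smaller than that of ML. The exact asymptotics also extend to noisy samples with exponentially many nodes.
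\end{abstract}

\section{Introduction}
A graphical model describes the conditional independences among many random variables by a graph, and structure learning asks for this graph given independent samples. When the graph is a tree, Chow and Liu~\cite{CL} showed that maximum likelihood (ML) estimation is a spanning tree computation. Tan, Anandkumar, Tong, and Willsky~\cite{TATW} found its error exponent for a fixed model.

The closest work to ours is that of Tandon, Tan, and Zhu~\cite{TTZ}. For a fixed homogeneous Ising tree without external field, they determined the error probability of ML up to a factor $1+o(n^{-1})$. They left open the setting in which the number of nodes $p$ grows with $n$. In that setting, order $\log p$ samples are necessary and sufficient~\cite{TAW,BK}, but the known bounds do not identify the constant. Later papers on Ising trees treat partial recovery under noise~\cite{SGA} and active sampling~\cite{LATHE}. Sharp thresholds are known for hidden graphs whose observed edge weights are independent~\cite{BDTWX,HL}. They do not apply here, because empirical correlations are dependent and also carry signal on non-edges.

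We make three contributions.
\begin{enumerate}
\item We find the worst-case error exponent of ML for $p=e^{nR+o(n)}$, at every rate $R>0$ and every edge parameter (Thm.~\ref{thm:exp}). The chain is the easiest tree in fixed dimension~\cite{TTZ}. In high dimensions, with weak correlations, ML needs the most samples on it.
\item We find the critical rate up to which the formula of~\cite{TTZ} holds for all trees simultaneously (Thm.~\ref{thm:exact}).
\item We give a polynomial-time rule that improves on ML in the worst case, and a converse for all estimators (Thms.~\ref{thm:finite} and~\ref{thm:minimax}). For crossover probability $\theta\le0.24$, the minimax sample complexity is
\[
\frac{\log p}{C_*}-\frac{\log\log p}{2G(s_*)}+O(1),
\]
with explicit constants. At $\theta=0.2$ the leading term is about $35.7\log p$, whereas ML needs about $49.0\log p$.
\end{enumerate}

Sec.~\ref{sec:prelim} sets up the problem, and Secs.~\ref{sec:exp}--\ref{sec:minimax} present these results in order. Sec.~\ref{sec:noise} treats noisy samples, Sec.~\ref{sec:num} evaluates the constants, and Sec.~\ref{sec:reflect} lists what remains open. The proofs are in the appendices.

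\section{Preliminaries and Problem Statement}\label{sec:prelim}
Logarithms are natural, $[x]_+=\max\{x,0\}$, $|\cdot|$ is Hamming weight, and $D(a\|b)$ is the divergence between $\Ber(a)$ and $\Ber(b)$. Constants implied by $O$, $\Omega$ and $\asymp$ may depend on fixed parameters such as $\theta$ and $R$, but not on $n$, $p$ or the tree.

\subsection{System Model}
Let $T$ be a tree on $p\ge3$ labeled nodes, identified with its edge set, and let $d_v$ be the degree of $v$. Fix $\theta\in(0,1/2)$. In one sample, a root receives a uniform bit, which is passed along the edges and flipped independently on each edge with probability $\theta$. This is the model of~\cite{TTZ}.

Let $X_v\in\{0,1\}^n$ be the column of values at $v$ in $n$ independent samples. The vectors $Z_{uv}=X_u\oplus X_v$, for $\{u,v\}\in T$, are independent with law $\Ber(\theta)^n$. For any pair $e=\{u,v\}$, let $\Delta_e=|X_u\oplus X_v|$. Put
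\[
\rho=1-2\theta,\quad \gamma=2\sqrt{\theta(1-\theta)},\quad \eta=1-\gamma,\quad \delta=\log\frac1\gamma,\quad \lambda=\log\frac{1-\theta}{\theta}.
\]
The crossover probability over $j$ edges is $\theta_j=(1-\rho^j)/2$. Define
\[
K_j=-\log(1-\eta\theta_j),\qquad K=K_1,\qquad K_\infty=-\log(1-\eta/2).
\]
The map $b\mapsto-\log(1-\eta b)$ is convex and vanishes at $0$, so
\begin{equation}\label{eq:convex}
K_2\ge2(1-\theta)K,\qquad K_\infty\ge K/(2\theta).
\end{equation}

\subsection{Problem Statement}
The likelihood of a tree $T'$ is proportional to $\exp(-\lambda\sum_{e\in T'}\Delta_e)$. Thus ML returns a minimum spanning tree for the weights $\Delta_e$. We break ties at random by using the weights $\Delta_e+\xi_e$, where the $\xi_e$ are independent and uniform on $(0,1)$. Let $\varepsilon_n(T)$ be the error probability of this rule.

We also consider all estimators $\widehat T$, which may depend on $\theta$. The minimax error probability and sample complexity are
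\[
\varepsilon^*_{n,p}=\inf_{\widehat T}\max_T\bbP_T(\widehat T\ne T),\qquad
n^*(p,\alpha)=\min\{n:\varepsilon^*_{n,p}\le\alpha\}.
\]

\subsection{Exchanges and the Fixed-Dimensional Formula}
An \emph{exchange} of $T$ is a pair $\sigma=(e,e')$, where $e'\notin T$ and $e$ lies on the path in $T$ joining the ends of $e'$. It produces the tree $T-e+e'$, with likelihood ratio $W_\sigma=e^{\lambda(\Delta_e-\Delta_{e'})}$ against $T$. Its \emph{order} is $j$ if the path has $j+1$ edges. An exchange of order one is a \emph{slide}. There are $2\zeta_T\le p^2$ slides, where
\[
\zeta_T=\sum_v\binom{d_v}2\ge p-2\ge p/3 .
\]
Call $\sigma$ \emph{violated} if $\Delta_{e'}+\xi_{e'}<\Delta_e+\xi_e$, and denote this event by $V_\sigma$. These are the crossover events of~\cite{TATW}. By the cycle criterion for minimum spanning trees, ML errs exactly when some exchange is violated.

For $Z\sim\Ber(\theta)^n$ and fixed $b\in\{0,1\}^n$, a coordinatewise calculation gives
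\begin{equation}\label{eq:mgf}
\bbE\, e^{s\lambda(|Z|-|Z\oplus b|)}=M(s)^{|b|},\qquad M(s)=\theta^s(1-\theta)^{1-s}+\theta^{1-s}(1-\theta)^s .
\end{equation}
Since $M(1/2)=\gamma$, we obtain, for $\sigma$ of order $j$,
\begin{equation}\label{eq:bhat}
\bbP(|Z\oplus b|\le|Z|)\le\gamma^{|b|},\qquad
\bbP(V_\sigma)\le\bbP(W_\sigma\ge1)\le\bbE\sqrt{W_\sigma}=e^{-nK_j}.
\end{equation}
Let $\Gamma_{n,p}=\max_{2\le j<p}(j+1)e^{-nK_j}$. For $j\ge n$ we have $e^{-K_j}\le e^{-K_\infty}(1+\rho^n)$. Hence, for large $n$ and all $p$,
\begin{equation}\label{eq:Gamma}
\Gamma_{n,p}\le\max\{ne^{-nK_2},\,2pe^{-nK_\infty}\}.
\end{equation}

Let $g_n$ be the probability that a given slide is violated. It does not depend on $T$ or $p$. With $z=\sqrt{\theta/(1-\theta)}$ and $\mu_2=\theta\gamma e^K$, set
\begin{equation}\label{eq:f}
\tilde f(n)=\frac{e^{-nK}}{\sqrt{2\pi\mu_2n}}\Big[1+\frac{1-3\mu_2}{8\mu_2n}\Big],\qquad
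f(n)=\frac{\tilde f(n)}{1-z}\Big[1-\frac{z(1+z)}{2(1-z)^2\mu_2n}\Big].
\end{equation}
By~\cite[Lem.~1]{TTZ},
\begin{equation}\label{eq:g}
2g_n=\big(2f(n)-\tilde f(n)\big)\big(1+o(n^{-1})\big)\asymp e^{-nK}/\sqrt n .
\end{equation}
The main theorem of that paper~\cite[Thm.~3]{TTZ} states that, for fixed $T$,
\begin{equation}\label{eq:TTZ}
\varepsilon_n(T)=\zeta_T\big(2f(n)-\tilde f(n)\big)\big(1+o(n^{-1})\big).
\end{equation}
When $p$ grows, a slide may overlap exponentially many others. The next lemma controls these overlaps.

\begin{lemma}\label{lem:slides}
If $R<\min\{\delta\theta\gamma e^K,K/2\}$, then, uniformly over trees with $p\le e^{nR}$, some slide is violated with probability at least $2\zeta_Tg_n(1-e^{-\Omega(n)})$.
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:slides}.\end{IEEEproof}

\section{Maximum Likelihood: Error Exponent in High Dimensions}\label{sec:exp}
Let $J(s)=-\log(1-\theta+\theta\gamma^s)$, and define
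\begin{align*}
E_\st(R)&=\max_{0\le s\le1}\{J(s)-(1+s)R\},\\
E_\ch(R)&=\min_{\theta\le t\le1/2}\big\{[D(t\|\theta)-R]_++[D(t\|\tfrac12)-2R]_+\big\}.
\end{align*}
These continuous functions are positive exactly when $R$ is below, respectively,
\[
C_\st=\max_{0\le s\le1}\frac{J(s)}{1+s},\qquad
C_\ch=\min_{\theta\le t\le1/2}\max\{D(t\|\theta),\tfrac12D(t\|\tfrac12)\}.
\]

\begin{theorem}\label{thm:exp}
Let $n^{-1}\log p\to R>0$. Then
\[
\lim_{n\to\infty}-\frac1n\log\max_T\varepsilon_n(T)=\min\{[E_\st(R)]_+,\,E_\ch(R)\}.
\]
The star has error exponent $[E_\st(R)]_+$, and the chain has error probability at least $e^{-nE_\ch(R)-o(n)}$. The error probability tends to one for the star if $R>C_\st$, and for the chain if $R>C_\ch$.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:exp}.\end{IEEEproof}

Thus ML needs $(1+o(1))\log p/C_\ML$ samples in the worst case, where $C_\ML=\min\{C_\st,C_\ch\}$. The exponent $E_\ch$ comes from errors that are negligible for fixed $p$: two distant nodes agree by chance more often than the ends of an edge between them.

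As $\rho\to0$, we have $J(s)=(1+o(1))s\rho^2/4$ and $D(t\|t')=(2+o(1))(t-t')^2$, uniformly for $s\in[0,1]$ and $t,t'\in[\theta,1/2]$. Therefore $C_\st\sim\rho^2/8$ and $C_\ch\sim\rho^2/(6+4\sqrt2)$. For weak correlations there is consequently an interval of rates at which ML recovers the star but fails on the chain.

\section{Exact Asymptotics with Exponentially Many Nodes}\label{sec:exact}
Define the critical rate
\[
R_0=\min\Big\{\delta\theta\gamma e^K,\ \frac K2,\ \frac{K_\infty-K}2\Big\}>0 .
\]

\begin{theorem}\label{thm:exact}
Let $\theta\in(0,1/2)$.
\begin{enumerate}
\item[(a)] If $R<R_0$, then $|\varepsilon_n(T)/(2\zeta_Tg_n)-1|\le e^{-\Omega(n)}$ for all trees with $p\le e^{nR}$. In particular, \eqref{eq:TTZ} holds uniformly over these trees.
\item[(b)] If $R>R_0$, there is a sequence of stars or of chains with $p\le e^{nR}$ along which $\varepsilon_n(T)/(2\zeta_Tg_n)$ tends to $0$ or to $\infty$ exponentially fast.
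\end{enumerate}
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:exact}.\end{IEEEproof}

The three terms of $R_0$ correspond to different failures of the formula. Beyond the first, violated slides in a star occur in large clusters. Beyond the second, the formula exceeds one for a star. The third is the rate at which the expected numbers of long and short violations in a chain have the same exponent.

\section{Beyond Maximum Likelihood: Minimax Asymptotics}\label{sec:minimax}
A star has about $p^2$ slides, while a tree obtained from it by one slide has only one slide leading back to that star. This imbalance suggests that favoring high degrees may reduce the worst-case error. Give a tree $T'$ the score
\[
S(T')=\exp\Big(-\lambda\sum_{e\in T'}\Delta_e\Big)\prod_v d_v(T')!\,.
\]
The estimator $\widehat T_S$ starts from any tree and performs exchanges that at least double $S$, until no such exchange exists. Two scores differ by a factor of at most $e^{\lambda np}p^{2p}$. So there are $O(p(n+\log p))$ steps, each examining at most $p^3$ exchanges.

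Let $W$ be the likelihood ratio of a slide, and put $H_n(y)=\bbE\min\{1,yW\}$ for $y\ge1$. This quantity involves only three nodes.

\begin{theorem}\label{thm:finite}
For all $\theta\in(0,1/2)$, $n\ge1$ and $p\ge3$,
\[
1-e^{-pH_n(p)/48}\le\varepsilon^*_{n,p}\le\max_T\bbP_T(\widehat T_S\ne T)\le48\,pH_n(p)+8p^2\Gamma_{n,p}.
\]
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:finite}.\end{IEEEproof}

Let $G(s)=-\log(1-\theta+\theta M(s))$, so that $\bbE W^s=e^{-nG(s)}$ by~\eqref{eq:mgf}. This function is strictly concave and symmetric about $1/2$, with $G(0)=0$ and $G(1/2)=K$. Define
\[
E_*(R)=\max_{0\le s\le1/2}\{G(s)-(1+s)R\},\qquad C_*=\max_{0\le s\le1/2}\frac{G(s)}{1+s}.
\]
The last maximum is attained at a unique $s_*\in(0,1/2)$, and $G'(s_*)=C_*$.

\begin{theorem}\label{thm:minimax}
Statements (a)--(c) hold for $\theta\le0.24$.
\begin{enumerate}
\item[(a)] For all $n\ge n_0(\theta)$ and all $p\ge3$,
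\[
1-e^{-pH_n(p)/48}\le\varepsilon^*_{n,p}\le\max_T\bbP_T(\widehat T_S\ne T)\le49\,pH_n(p).
\]
\item[(b)] If $n^{-1}\log p\to R\ge0$, then $-n^{-1}\log\varepsilon^*_{n,p}\to[E_*(R)]_+$.
\item[(c)] For each fixed $\alpha\in(0,1)$, as $p\to\infty$,
\[
n^*(p,\alpha)=\frac{\log p}{C_*}-\frac{\log\log p}{2G(s_*)}+O(1),
\]
and $\widehat T_S$ attains error $\alpha$ with $n^*(p,\alpha)+O(1)$ samples.
\end{enumerate}
Statements (d)--(f) hold for every $\theta\in(0,1/2)$.
\begin{enumerate}
\item[(d)] Fix $\bar R<\min\{K_2-K,(K_\infty-K)/2\}$. Then (a) and (b) hold for $p\le e^{n\bar R}$, with $n_0$ depending also on $\bar R$.
\item[(e)] If $n^{-1}\log p\to R>C_*$, then $\varepsilon^*_{n,p}\to1$.
\item[(f)] For large $n$ and $\log p\le\sqrt n$, we have $\varepsilon^*_{n,p}\asymp p^{3/2}e^{-nK}/\sqrt n$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:minimax}.\end{IEEEproof}

\subsection{Comparison with Maximum Likelihood}
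In the range of (f), Thm.~\ref{thm:exact} gives $\max_T\varepsilon_n(T)\asymp p^2e^{-nK}/\sqrt n$. So ML loses a factor of order $\sqrt p$, for every $\theta$.

The loss also affects the number of samples. Log-convexity of $M$ gives $M(s/2)\le\gamma^s$, and hence $G(s/2)\ge J(s)$, for $s\in[0,1]$. At the maximizer $s>0$ in the definition of $C_\st$,
\[
C_*\ge\frac{J(s)}{1+s/2}>C_\st\ge C_\ML .
\]
For $\theta\le0.24$ and $C_\ML<R<C_*$, the worst-case error of ML therefore tends to one, while that of $\widehat T_S$ vanishes exponentially.

\subsection{Comparison with Related Work}
Degree-based priors on trees are not new. Zhu, Liu, and Sun~\cite{ZLS} and Duan and Dunson~\cite{DD} use them to express a belief that the graph has hubs, and~\cite{ZLS} computes a local maximum of the posterior. What we add is a choice of weight that is optimal in the worst case over all trees, and a proof that local search finds the true tree.

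\section{Exact Asymptotics with Noisy Samples}\label{sec:noise}
Suppose that each observed bit is flipped independently with probability $q\in[0,1/2)$. As in~\cite{TTZ}, apply the minimum spanning tree rule to the noisy columns, and let $\varepsilon_n^{(q)}(T)$ be its error probability. Put $r=1-2q$, $\bar\mu=r^2\rho\theta$, $\bar\nu=(1-r^2\rho)/2$, and
\[
K^{(q)}=-\log\big(1-\bar\nu+\sqrt{\bar\nu^2-\bar\mu^2}\big),\quad
z_q=\sqrt{\frac{\bar\nu-\bar\mu}{\bar\nu+\bar\mu}},\quad
\kappa=\frac{\theta^4(1-\sqrt{z_q})^2}2 .
\]
Define $f^{(q)}$ and $\tilde f^{(q)}$ by~\eqref{eq:f}, replacing $K$, $z$ and $\mu_2$ by $K^{(q)}$, $z_q$ and $e^{K^{(q)}}\sqrt{\bar\nu^2-\bar\mu^2}$. The proof of~\cite[Thm.~5]{TTZ} establishes~\eqref{eq:g}, with these replacements, for the noisy slide probability $g_n^{(q)}$.

\begin{theorem}\label{thm:noise}
If $2R<\min\{\rho K^{(q)},\kappa\}$, then, uniformly over trees with $p\le e^{nR}$,
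\[
\varepsilon_n^{(q)}(T)=\zeta_T\big(2f^{(q)}(n)-\tilde f^{(q)}(n)\big)\big(1+o(n^{-1})\big).
\]
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:noise}.\end{IEEEproof}
We do not claim that this range of rates is the largest possible.

\section{Numerical Results}\label{sec:num}
The table gives rounded coefficients of $\log p$ in the sample size, evaluated from the formulas above. The column BK comes from the bound $2p^2e^{-n\theta\rho^2/8}$ of Bresler and Karzand~\cite{BK}, as specialized to this model in~\cite{TTZ}.
\begin{center}
\begin{tabular}{c|c|c|c|c|c}
$\theta$ & BK & $1/R_0$ & ML, star & ML, worst tree & Minimax\\ \hline
0.01 & 1666 & 309 & 247 & 247 & 179\\
0.1 & 250 & 49.0 & 49.0 & 49.0 & 35.6\\
0.2 & 222 & 49.0 & 49.0 & 49.0 & 35.7\\
0.4 & 1000 & 981 & 246 & 287 & between 179 and 288
\end{tabular}
\end{center}
In the first three rows, $\widehat T_S$ saves more than a quarter of the samples that ML needs. At $\theta=0.1$ and $\theta=0.2$, formula~\eqref{eq:TTZ} holds at every rate below the ML threshold.

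\section{Reflections}\label{sec:reflect}
For noiseless samples, we have found the worst-case exponent of ML and the critical rate for its exact asymptotics at every $\theta$. We have found the minimax sample complexity only for $\theta\le0.24$. For larger $\theta$, our minimax bounds match at low rates, but the threshold remains open because exchanges of higher order may matter. It also remains to find the sharp rates under noise, and an optimal rule that does not use the value of $\theta$.

\appendices
\section{Proof of Lemma~\ref{lem:slides}}\label{app:slides}
Put $x=\theta\gamma e^K$ and $t=\theta+x\rho/2$, so that $x<\theta<t<1/2$. We first show that
\begin{equation}\label{eq:half}
D(t\|\theta)\le K/2 .
\end{equation}
The second derivative of $D(\cdot\|\theta)$ is at most $4/\gamma^2$ on $[\theta,1/2]$. Since $\rho^2=\eta(1+\gamma)$,
\[
D(t\|\theta)\le\frac{x^2\rho^2}{2\gamma^2}=\frac{\theta\eta}2\cdot\theta(1+\gamma)e^{2K}.
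\]
Now $\theta\eta\le K$. Also $e^{-2K}\ge1-2\theta\eta\ge\theta(1+\gamma)$, because the last inequality is equivalent to $\theta\eta\le\rho$ and we have $\eta\le\rho^2$. This proves~\eqref{eq:half}.

Index the slides by ordered pairs $(e_1,e_2)$ of adjacent edges, where $e_1$ is the edge removed. Violation implies the event $A(e_1,e_2)=\{|Z_{e_1}\oplus Z_{e_2}|\le|Z_{e_1}|\}$. Fix a slide $\sigma$ with index $(e_1,e_2)$, and let $B_\sigma$ be the union of the events $A$ over all other slides. Define $dQ=e^{nK}\sqrt{W_\sigma}\,d\bbP$. Then
\[
\bbP(V_\sigma\cap B_\sigma)\le e^{-nK}Q(B_\sigma).
\]
The events $V_\sigma\setminus B_\sigma$ are disjoint. By~\eqref{eq:g}, it thus suffices to show $Q(B_\sigma)\le e^{-\Omega(n)}$.

Under $Q$, the vector $Z_{e_2}$ has law $\Ber(x)^n$, and each of $Z_{e_1}$ and $Z_{e_1}\oplus Z_{e_2}$ has law $\Ber(t)^n$. The other edge vectors keep their joint law and are independent of these. Using~\eqref{eq:half}, choose $\epsilon>0$ with
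\[
2\epsilon<t-x,\qquad R<\delta(x-\epsilon),\qquad R<K-D(t+\epsilon\|\theta).
\]
Outside an event of $Q$-probability $e^{-\Omega(n)}$, the weights of these three vectors are within $\epsilon n$ of their means. Condition on such values of $Z_{e_1},Z_{e_2}$. The other slides are of four kinds, where $e\notin\{e_1,e_2\}$ and $i\in\{1,2\}$.
\begin{itemize}
\item The event $A(e_2,e_1)$ fails, because $t-\epsilon>x+\epsilon$.
\item Slides using neither $e_1$ nor $e_2$ contribute at most $p^2e^{-nK}$.
\item By~\eqref{eq:bhat}, slides $(e,e_i)$ contribute at most $2pe^{-n\delta(x-\epsilon)}$.
\item The event $A(e_i,e)$ says that at least half of the ones of $Z_e$ lie in the support of $Z_{e_i}$. Its conditional probability is $\pi(|Z_{e_i}|)$ for a nondecreasing function $\pi$. Applying~\eqref{eq:bhat} under $\bbP$ gives $\pi(k)\,\bbP(\Bin(n,\theta)\ge k)\le e^{-nK}$. Taking $k=\lceil n(t+\epsilon)\rceil$, these slides contribute at most $2p\,e^{-n(K-D(t+\epsilon\|\theta))+o(n)}$.
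\end{itemize}
Each contribution is $e^{-\Omega(n)}$. \qed

\section{Proof of Theorem~\ref{thm:exp}}\label{app:exp}
\emph{Upper bound for orders below $n$.} We combine the standard centroid decomposition with Gallager's bound $\min\{1,y\}\le y^s$ for $s\in[0,1]$~\cite{Gal}. Delete a node of $T$ that leaves components of at most half the size, and recurse in each component. Let $\mathcal C(v)$ consist of the nodes chosen for deletion in the successive components containing $v$. Then $|\mathcal C(v)|\le1+\log_2p$, and the first node $c$ deleted from the $u$--$v$ path belongs to $\mathcal C(u)\cap\mathcal C(v)$.

Label each exchange $(e,\{u,v\})$ of order below $n$ so that $e$ lies between $u$ and $c$. Put $N=np(1+\log_2p)$. At most $N$ of these exchanges have $c=v$, and they contribute at most $Ne^{-nK}\le Ne^{-nJ(s)}$. Group the others by $v$, $c$ and the distance from $u$ to $c$. There are at most $N$ groups, each with at most $np$ members.

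Within a group, write $X_u\oplus X_v=Z_e\oplus A\oplus B$, where $B=X_c\oplus X_v$ is common to all members. For each member the three vectors are independent, with $A\sim\Ber(a)^n$ and $B\sim\Ber(b)^n$. The parameters $a\in[0,1/2]$ and $b\in[\theta,1/2]$ depend only on the group. Given $B$, a member is violated with probability at most
\[
\bbE[\gamma^{|A\oplus B|}\mid B]=(1-\eta a)^{n-|B|}(\gamma+\eta a)^{|B|}.
\]
Apply the union bound given $B$, then Gallager's bound, and average over $B$. The group contains a violation with probability at most $(np)^s\chi(a,b)^n$, where
\[
\chi(a,b)=(1-b)(1-\eta a)^s+b(\gamma+\eta a)^s .
\]
As $\gamma+\eta a\le1-\eta a$, we have $\chi(a,b)\le\chi(a,\theta)$. The latter is concave in $a$. Its derivative at $a=0$ is $s\eta(\theta\gamma^{s-1}-1+\theta)$, which is nonpositive because $\gamma\ge2\theta$. Hence $\chi(a,b)\le\chi(0,\theta)=e^{-nJ(s)/n}=e^{-J(s)}$. Summing over groups and optimizing $s$ gives the bound $e^{-nE_\st(R)+o(n)}$. A star has no other exchanges.

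\emph{Upper bound for orders at least $n$.} For such an exchange $(e,\{u,v\})$ and large $n$, every value of $X_u\oplus X_v$ has probability at most $((1+\rho^n)/2)^n\le2\cdot2^{-n}$ given $Z_e$. Put
\[
a_k=p\,\bbP(\Bin(n,\theta)=k),\qquad b_k=2p^2\,\bbP(\Bin(n,\tfrac12)\le k).
\]
Consider the event that some such exchange has $\Delta_{uv}\le\Delta_e=k$. Union bounds over edges, over pairs, and over both show that its probability is at most
\[
\min\{1,a_k,b_k,a_kb_k\}=\min\{1,a_k\}\min\{1,b_k\}.
\]
By the Chernoff bound this is at most $e^{-nE_\ch(R)+o(n)}$, uniformly in $k$. Here we use $t=\theta$ if $k/n<\theta$, and $t=1/2$ if $k/n>1/2$. Summing over $k$ completes the upper bound.

\emph{Lower bound for the star.} Let $R<C_\st$, and let $s$ attain $E_\st(R)>0$. Then $s>0$. With $x_s=\theta\gamma^se^{J(s)}$, we have
\[
J'(s)=\delta x_s,\qquad J(s)=D(x_s\|\theta)+s\delta x_s .
\]
Either $s=1$ and $R<\delta x_1$, or $R=\delta x_s$. In the first case $E_\st(R)=K-2R>0$, and Lem.~\ref{lem:slides} gives the required lower bound.

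In the second case $E_\st(R)=D(x_s\|\theta)-R$. Let $c$ be the center, split the leaves into two halves, and put $k=\lceil nx_s\rceil$. With probability $e^{-nE_\st(R)+o(n)}$, some $v$ in the first half has $|Z_{cv}|=k$. Condition on the edge vectors of that half and fix such a $v$. Each leaf $u$ in the second half independently satisfies $\Delta_{uv}<\Delta_{uc}$ with probability
\[
\bbP(\Bin(k,\theta)>k/2)=e^{-k\delta+o(n)}=e^{-nR+o(n)}.
\]
So at least one does with probability $e^{-o(n)}$, as required.

\emph{Lower bound for the chain.} Fix $t\in[\theta,1/2]$ and put $k=\lfloor nt\rfloor$. Some edge in the middle third of the chain has $\Delta_e>k$ with probability $\exp(-n[D(t\|\theta)-R]_++o(n))$. Condition on all columns of the middle third.

Let $m=\lfloor p/(4n)\rfloor$. For $1\le i\le m$, let $u_i$ and $v_i$ be the nodes at distance $in$ to the left and to the right of the middle third. By the Markov property, the conditional mass function of any four or fewer of their columns is within a factor $(1\pm\rho^n)^{4n}=1+o(1)$ of uniform. For independent uniform columns, the events $\{\Delta_{u_iv_j}\le k\}$ are pairwise independent.

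Let $Y$ count those events that occur, and put $\omega=m^2\,\bbP(\Bin(n,1/2)\le k)$. Then $\bbE Y=(1+o(1))\omega$ and $\bbE Y^2\le(1+o(1))(\omega+\omega^2)$. Thus
\[
\bbP(Y>0)\ge(1-o(1))\frac{\omega}{1+\omega}=\exp\big(-n[D(t\|\tfrac12)-2R]_++o(n)\big).
\]
A middle edge with $\Delta_e>k$ and a pair counted by $Y$ form a violated exchange. Optimizing $t$ gives the bound $e^{-nE_\ch(R)-o(n)}$.

\emph{Rates above the threshold.} Let $(E,C)$ be $(E_\st,C_\st)$ for the star and $(E_\ch,C_\ch)$ for the chain. A violation in a subtree is a violation in the whole tree. Passing to smaller stars therefore shows that the star has exponent zero for $R\ge C_\st$.

If $R>C$, choose $R'\in(0,C)$ with $E(R')<R-R'$. The star or chain contains $e^{n(R-R')+o(n)}$ edge-disjoint subtrees of the same kind, each with $\lceil e^{nR'}\rceil$ nodes. They contain violations independently, each with probability at least $e^{-nE(R')-o(n)}$. Hence the error probability tends to one. \qed

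\section{Proof of Theorem~\ref{thm:exact}}\label{app:exact}
(a) We first check that $R_0\le K_2-K$. With $y=e^K-1\in(0,1)$,
\[
e^{-(K_2-K)}=1-\rho y,\qquad e^{-(K_\infty-K)}=1-\frac{\rho y}{1-\rho}.
\]
It follows that
\begin{align*}
2(K_2-K)\ge K&\iff(2-\rho y)\rho(1+y)\ge1,\\
2(K_2-K)\ge K_\infty-K&\iff(2-\rho y)(1-\rho)\ge1 .
\end{align*}
The two products sum to $(2-\rho y)(1+\rho y)\ge2$, so at least one inequality holds. This gives $R_0\le K_2-K$.

The union bound and~\eqref{eq:bhat} give $\varepsilon_n(T)\le2\zeta_Tg_n+p^2\Gamma_{n,p}$. By~\eqref{eq:Gamma}, \eqref{eq:g} and $\zeta_T\ge p/3$,
\[
\frac{p^2\Gamma_{n,p}}{\zeta_Tg_n}=O\big(n^{3/2}p\,e^{-n(K_2-K)}+\sqrt n\,p^2e^{-n(K_\infty-K)}\big)\le e^{-\Omega(n)}.
\]
Lem.~\ref{lem:slides} supplies the matching lower bound.

(b) Suppose first that $R_0=\min\{\delta\theta\gamma e^K,K/2\}$. For the star with $\lfloor e^{nR}\rfloor$ nodes, $\zeta_Tg_n$ has exponent $K-2R$. The true exponent $[E_\st(R)]_+$ is strictly larger. This is clear if $R>K/2$. Otherwise $R>\delta\theta\gamma e^K=J'(1)$, so $s=1$ does not attain the maximum defining $E_\st(R)$.

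In the remaining case $R_0=(K_\infty-K)/2<K/2$. Then $R_0<K_\infty/4$, and~\eqref{eq:convex} gives $\theta>1/4$. Choose $R'$ with $R_0<R'<\min\{R,K_\infty/4\}$. Put $t=1/(1+e^{\lambda/2})$, $a=D(t\|\theta)$ and $b=D(t\|1/2)$. Direct substitution gives $a+b=K_\infty$. Taylor's formula for $\psi(w)=\log(1+e^{-w})$ gives
\[
a=\int_0^{\lambda/2}w\,\psi''(\lambda-w)\,dw,\qquad b=\int_0^{\lambda/2}w\,\psi''(w)\,dw .
\]
On $[0,\lambda]$, $\psi''$ decreases from $1/4$ to $\theta(1-\theta)>3/16$. So $a\le b\le4a/3$, which yields $b\ge K_\infty/2>2R'$ and $a\ge3K_\infty/7>R'$. Therefore
\[
E_\ch(R')\le K_\infty-3R'<K-R'.
\]
For the chain with $\lfloor e^{nR'}\rfloor$ nodes, $\zeta_Tg_n$ has exponent $K-R'$. By Thm.~\ref{thm:exp}, the ratio grows exponentially. \qed

\section{Proof of Theorem~\ref{thm:finite}}\label{app:finite}
\emph{Upper bound.} For an exchange $\sigma=(e,\{u,v\})$ of the true tree $T$, define
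\[
y_\sigma=\begin{cases}
\min\{1,W_\sigma d_v/d_c\}+\min\{1,pW_\sigma\}/d_c,&\text{if $\sigma$ is a slide with $e=\{u,c\}$},\\
\sqrt{d_ud_vW_\sigma},&\text{if $\sigma$ is not a slide.}
\end{cases}
\]
The following deterministic lemma controls all competing trees through single exchanges of $T$.

\begin{lemma}\label{lem:landscape}
If $\sum_\sigma y_\sigma<1/8$, then every tree $T'\ne T$ has an exchange that at least doubles its score.
\end{lemma}
\begin{IEEEproof}
Suppose that $T'\neq T$ has no such exchange. Let $m=|T'\setminus T|$, and let $d'_v$ be the degrees in $T'$. Then $d_v-m\le d'_v\le d_v+m\le2md_v$.

We use the symmetric exchange property of spanning trees. For each $e'=\{u,v\}\in T'\setminus T$, choose an edge $e$ of the $u$--$v$ path in $T$ that joins the two components of $T'-e'$. Then $\sigma=(e,e')$ is an exchange of $T$, and $T''=T'-e'+e$ arises from $T'$ by an exchange. These $m$ exchanges $\sigma$ are distinct. We show that each has $y_\sigma\ge1/(8m)$, which is a contradiction.

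If $\sigma$ is not a slide, then
\[
2>\frac{S(T'')}{S(T')}\ge\frac1{W_\sigma d'_ud'_v}\ge\frac1{4m^2W_\sigma d_ud_v},
\]
so $y_\sigma>1/(\sqrt8\,m)$. If $\sigma$ is a slide with $e=\{u,c\}$, then
\[
2>\frac{S(T'')}{S(T')}=\frac{d'_c+1}{W_\sigma d'_v}.
\]
When $m\le d_c/2$, we have $d'_c\ge d_c/2$, and so $W_\sigma d_v/d_c>1/(8m)$. When $m>d_c/2$, the bounds $d'_c\ge1$ and $d'_v\le p$ give $pW_\sigma>1$, and so $y_\sigma\ge1/d_c>1/(2m)$.
\end{IEEEproof}

Under the condition of the lemma, the search can stop only at $T$. Markov's inequality therefore gives $\bbP_T(\widehat T_S\ne T)\le8\sum_\sigma\bbE y_\sigma$.

Write $W=e^{\lambda(|Z|-|Z\oplus B|)}$ with independent $Z,B\sim\Ber(\theta)^n$. The involution $(Z,B)\mapsto(Z\oplus B,B)$ multiplies the probability of an outcome by $W$. Consequently $\bbE\min\{a,bW\}=\bbE\min\{b,aW\}$ for $a,b>0$. As degrees lie between $1$ and $p$,
\[
\bbE\min\{d_c,d_vW\}\le\min\{d_c,d_v\}\,H_n(p).
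\]
Each ordered pair $(c,v)$ of adjacent nodes gives $d_c-1$ slides. Rooting $T$ and charging each edge to its child shows that $\sum_{\{c,v\}\in T}\min\{d_c,d_v\}\le2p$. Hence
\[
\sum_{\text{slides}}\bbE y_\sigma\le2\sum_{\{c,v\}\in T}(\min\{d_c,d_v\}+1)H_n(p)\le6pH_n(p).
\]
By~\eqref{eq:bhat} and the Cauchy--Schwarz inequality, the other exchanges contribute at most
\[
\Gamma_{n,p}\sum_{u<v}\sqrt{d_ud_v}\le\tfrac12\Gamma_{n,p}\,p\sum_vd_v\le p^2\Gamma_{n,p}.
\]
This proves the upper bound.

\emph{Lower bound.} We bound the Bayes error for the following prior. Fix a hub $c$ and join it to $m=\lfloor(p-1)/2\rfloor\ge p/4$ fixed middle nodes. At least $m$ nodes remain. Each of them independently chooses a parent, which is $c$ with probability $1/2$ and each middle node with probability $1/(2m)$.

The columns of the hub and the middle nodes are independent of these choices, and we condition on them. Finding the parents then consists of independent and identically distributed testing problems. If $\beta$ is the Bayes error of one problem, the optimal probability of solving all of them is at most $(1-\beta)^m$.

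Let $P_i$ be the law of $X_i\oplus Z$ for $Z\sim\Ber(\theta)^n$. Put $w_c=P_c/2$, and $w_v=P_v/(2m)$ for middle nodes $v$. Whichever index attains the maximum below,
\[
\beta=\sum_x\Big(\sum_iw_i(x)-\max_iw_i(x)\Big)\ge\sum_v\sum_x\min\{w_v(x),w_c(x)\}=\frac1{2m}\sum_v\phi_v,
\]
where $\phi_v=\sum_x\min\{P_v(x),mP_c(x)\}\in[0,1]$. Each $\phi_v$ is a function of $Z_{cv}$. So the $\phi_v$ are independent, and their mean is $H_n(m)\ge(m/p)H_n(p)$. Since $e^{-\phi/2}\le1-\phi/3$ on $[0,1]$, the success probability of any estimator is at most
\[
\bbE\exp\Big(-\frac12\sum_v\phi_v\Big)\le e^{-mH_n(m)/3}\le e^{-pH_n(p)/48}.
\]
This proves the lower bound. \qed

\section{Proof of Theorem~\ref{thm:minimax}}\label{app:minimax}
\begin{lemma}\label{lem:H}
(i) Uniformly for $R$ in bounded subsets of $[0,\infty)$, we have $e^{nR}H_n(e^{nR})=e^{-nE_*(R)+o(n)}$.

(ii) Fix $s\in(0,1/2]$. For large $n$ and $|\log p-nG'(s)|\le\sqrt n$, we have $H_n(p)\asymp p^se^{-nG(s)}/\sqrt n$.
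\end{lemma}
\begin{IEEEproof}
The variable $L=\log W$ is a sum of $n$ i.i.d.\ variables with support $\{-\lambda,0,\lambda\}$ and log-moment generating function $-G$.

(i) For $s\in[0,1/2]$,
\[
\bbP(L\ge-nR)\le H_n(e^{nR})\le e^{-n(G(s)-sR)}.
\]
By Cram\'er's theorem the left side has exponent $\sup_{s\ge0}\{G(s)-sR\}$. The supremum is attained in $[0,1/2]$, because $G$ decreases beyond $1/2$. This gives pointwise convergence of $n^{-1}\log H_n(e^{nR})$. These functions are monotone in $R$ and their limit is continuous, so the convergence is locally uniform.

(ii) Let $dQ=e^{sL+nG(s)}d\bbP$ and $Y=L+\log p$. Then
\[
H_n(p)=p^se^{-nG(s)}\,\bbE_Q\min\{e^{-sY},e^{(1-s)Y}\},\qquad|\bbE_QY|\le\sqrt n .
\]
The variable $Y$ lies on a lattice of span $\lambda$. By the lattice local limit theorem, all its atoms under $Q$ are $O(n^{-1/2})$, and its atom in $[0,\lambda)$ is $\Omega(n^{-1/2})$. The integrand decays geometrically in both directions, which proves the claim.
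\end{IEEEproof}

\begin{lemma}\label{lem:range}
If $\theta\le0.24$, then $C_*<\min\{K_2/2,K_\infty/3\}$.
\end{lemma}
\begin{IEEEproof}
For $s\in[0,1/2]$, put $w=(1-M(s))/\eta\in[0,1]$. Convexity gives $G(s)=-\log(1-\eta\theta w)\le wK$. By~\eqref{eq:convex}, it suffices to show that
\begin{equation}\label{eq:w}
\frac w{1+s}<\min\Big\{1-\theta,\frac1{6\theta}\Big\}.
\end{equation}

Suppose that $\lambda\le4$, and put $x=1-2s$. Since $M(s)=\cosh(x\lambda/2)/\cosh(\lambda/2)$,
\[
w=1-\frac{\sinh^2(x\lambda/4)}{\sinh^2(\lambda/4)}\le1-\frac{x^2}{\sinh^21}\le1-0.724x^2 .
\]
Consequently
\[
2\Big(\frac{25}{36}(1+s)-w\Big)\ge1.448x^2-\frac{25}{36}x+\frac1{12}>0,
\]
because $(25/36)^2<0.4823<1.448/3$. The right side of~\eqref{eq:w} is at least $25/36$, so~\eqref{eq:w} holds.

Suppose that $\lambda>4$. Then $\theta<e^{-4}$, and the right side of~\eqref{eq:w} is $1-\theta=1/(1+e^{-\lambda})$. The inequality is immediate if $s>e^{-\lambda}$. Otherwise, convexity of $M$ and $M'(0)=-\rho\lambda$ give
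\[
w\le\frac{\lambda e^{-\lambda}}{\eta}\le\frac{4e^{-4}}{1-2e^{-2}}<0.11,
\]
and~\eqref{eq:w} holds again.
\end{IEEEproof}

We now prove the theorem. Write $R_n=n^{-1}\log p$.

(a) By Lem.~\ref{lem:range}, choose $R'$ with $C_*<R'<\min\{K_2/2,K_\infty/3\}$. Then $E_*(R')<0$. For $R_n\ge R'$ and large $n$, monotonicity and Lem.~\ref{lem:H}(i) give $pH_n(p)\ge1$, so the upper bound is trivial.

Now let $R_n\le R'$. Both $E_*(R)+2R$ and $E_*(R)+3R$ increase with $R$, so
\[
E_*(R_n)+2R_n<2R'<K_2,\qquad E_*(R_n)+3R_n<3R'<K_\infty .
\]
By~\eqref{eq:Gamma} and Lem.~\ref{lem:H}(i), $p^2\Gamma_{n,p}\le e^{-\Omega(n)}pH_n(p)$ uniformly in this range. Thm.~\ref{thm:finite} gives (a).

(b) Combine (a) with Lem.~\ref{lem:H}(i).

(c) Let $n=\log p/C_*-\log\log p/(2G(s_*))+a$, with $a$ bounded. Since $G'(s_*)=C_*$, Lem.~\ref{lem:H}(ii) applies for large $p$. As $G(s_*)=(1+s_*)C_*$, it gives
\[
pH_n(p)\asymp p^{1+s_*}e^{-nG(s_*)}/\sqrt n\asymp e^{-aG(s_*)},
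\]
with constants depending only on $\theta$. By (a), the error of $\widehat T_S$ is below $\alpha$ when $a$ is near a sufficiently large positive constant. Likewise $\varepsilon^*_{n,p}>\alpha$ when $a$ is near a sufficiently negative constant. Since $\varepsilon^*_{n,p}$ is nonincreasing in $n$, (c) follows.

(d) We have $E_*(R)\le K-R$. For $R_n\le\bar R$ this gives
\[
E_*(R_n)+2R_n\le K+\bar R<K_2,\qquad E_*(R_n)+3R_n\le K+2\bar R<K_\infty .
\]
The arguments for (a) and (b) then apply.

(e) Here $pH_n(p)\to\infty$ by Lem.~\ref{lem:H}(i). Apply the lower bound of Thm.~\ref{thm:finite}.

(f) Use (d) and Lem.~\ref{lem:H}(ii) with $s=1/2$, where $G(1/2)=K$ and $G'(1/2)=0$. \qed

\section{Proof of Theorem~\ref{thm:noise}}\label{app:noise}
Write one noisy sample as spins $S_v\in\{-1,1\}$. For an exchange $(\{a,b\},\{u,v\})$ of order $j$, put $U=(S_uS_v-S_aS_b)/2\in\{-1,0,1\}$. Violation requires the sum of $U$ over the samples to be nonnegative. With $\mu=-\bbE U$ and $\nu=\bbE U^2$,
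\[
\min_{\tau\ge0}\bbE e^{\tau U}=1-\big(\nu-\sqrt{\nu^2-\mu^2}\big).
\]
For a slide, $(\mu,\nu)=(\bar\mu,\bar\nu)$. The minimum is then $e^{-K^{(q)}}$, attained at $\tau=-\log z_q$.

Let $j\ge2$ and $h=1+\rho+\dots+\rho^{j-1}\ge1+\rho$. Then $\mu=r^2\rho(1-\rho^j)/2=h\bar\mu$. The moment $\bbE[S_aS_bS_uS_v]$ equals $r^2\rho^j$ or $r^4\rho^j$, so $\nu\le(1-(r^2\rho)^j)/2\le h\bar\nu$. The expression $\nu-\sqrt{\nu^2-\mu^2}$ is homogeneous of degree one and nonincreasing in $\nu$. Therefore
\[
\min_{\tau\ge0}\bbE e^{\tau U}\le1-(1+\rho)\big(1-e^{-K^{(q)}}\big)\le e^{-(1+\rho)K^{(q)}}.
\]
The Chernoff and union bounds give
\begin{equation}\label{eq:noisyup}
\varepsilon_n^{(q)}(T)\le2\zeta_Tg_n^{(q)}+p^3e^{-n(1+\rho)K^{(q)}}.
\end{equation}

Now consider two distinct slides, with variables $U$ and $U'$. If they share no node, their violations are independent, and both occur with probability at most $e^{-2nK^{(q)}}$.

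Otherwise their nodes form a subtree with at most four edges. The variables $U$ and $U'$ are distinct multilinear polynomials in its spins, and both are invariant under a global sign change. Given the noise, each spin pattern on this subtree has, up to sign, probability at least $\theta^4$. Hence $\bbP(U\ne U')\ge\theta^4$. With $\tau=-\log z_q$,
\[
\bbE e^{\tau(U+U')/2}=e^{-K^{(q)}}-\tfrac12\bbE\big(e^{\tau U/2}-e^{\tau U'/2}\big)^2\le e^{-K^{(q)}}-\kappa\le e^{-K^{(q)}-\kappa}.
\]
So both slides are violated with probability at most $e^{-n(K^{(q)}+\kappa)}$. Bonferroni's inequality gives
\begin{equation}\label{eq:noisylow}
\varepsilon_n^{(q)}(T)\ge2\zeta_Tg_n^{(q)}-2\zeta_Tp^2e^{-n(K^{(q)}+\min\{K^{(q)},\kappa\})}.
\end{equation}
Recall that $\zeta_T\ge p/3$ and $g_n^{(q)}\asymp e^{-nK^{(q)}}/\sqrt n$. Under the assumption on $R$, the last terms of~\eqref{eq:noisyup} and~\eqref{eq:noisylow} are at most $e^{-\Omega(n)}\zeta_Tg_n^{(q)}$. The noisy version of~\eqref{eq:g} completes the proof. \qed

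\end{document}
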